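# Why Do Wider Models Trust Their Context More? Optimal In-context Regression at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

When the labels in a prompt are corrupted, small language models tend to keep their prior answer, while large ones follow the labels. For in-context regression, Shi, Wei, Xu and Liang (2024) explained this sensitivity with one layer of low-rank linear attention. We study their problem with no restriction on the architecture except its width: inputs are embedded linearly in $r$ dimensions, and any computation may follow.

For long pretraining sequences, the unique optimal model keeps the top $r$ features. For every sequence length $N$, this choice is optimal up to $O(\log N/N)$, uniformly in the dimension, width and spectrum. Although pretraining is noiseless, the optimal model estimates a noise level in context, and it loses this ability as it widens.

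For eigenvalues $j^{-\alpha}$ and $M$ noisy examples, its error has order $r^{1-\alpha}+\min\{1,\sqrt{rM^{1/\alpha}}/M\}$. This is an inverse scaling law with exponent $1/2$. With a semantic prior, we find the exact limiting curve along which the model passes from ignoring flipped labels to following them. Finally, we determine exactly how sensitive to noise a width-$r$ model with arbitrary weights can be.

## 1 Introduction

In-context learning (ICL) lets a pretrained model solve a task from a few labeled examples in its prompt. How the model uses those labels depends on its size. Wei et al. (2023) flipped the labels of the examples. Small models kept answering according to the usual meaning of the labels, their *semantic prior*, while large models overrode it. Related observations appear in Min et al. (2022) and Krishna Kumar (2025).

Shi et al. (2024) proposed an explanation. In their regression setting, the optimal one-layer linear attention of rank $r$ keeps the $r$ most important features. Label noise of variance $\sigma^2$ on $M$ examples then costs about $r\sigma^2/M$. They list the extension to real transformers as a limitation of their analysis.

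The restriction matters. Their optimal model is linear in the labels, so it cannot notice that a prompt is noisy. Their regression tasks also have mean zero, so there is no semantic prior to override. We therefore ask:

> *If width is the only constraint, what is the optimal in-context learner, and how does width change its response to wrong labels?*

The answer rests on one mechanism. To a narrow model, the features it discards look like label noise whose level varies between tasks. Pretraining therefore teaches it to estimate that level. A wider model discards less and finds large noise implausible. It must explain wrong labels with the features it sees, so it fits the noise or abandons its prior.

**Our contributions:**

- We identify the optimal width-$r$ model over all architectures (Theorems 4.1 and 5.1). This is a nonlinear counterpart of the theorem of Eckart and Young (1936).
- We determine the order of its noisy error at every width for power-law spectra (Theorem 4.2). The error falls, rises like $\sqrt r$, and levels off at $r\asymp M^{2-1/\alpha}$.
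- For every spectrum, we compute its limiting error as the noise tends to infinity. The limit is finite and strictly increasing in $r$ (Theorem 4.3).
- We prove that overriding a semantic prior emerges at a critical width, and give the limiting curve (Theorem 5.2).
- For arbitrary weights, we reduce the worst-case effect of noise exactly to a scalar testing problem (Theorem 6.1).

Exact optimality over all embeddings is proved only for sufficiently long pretraining sequences. The behavior laws concern the exact population optimum. Section 6 shows what can and cannot be guaranteed for other models.

## 2 Related Work

**Optimal in-context learners.** Optimal one-layer linear attention performs a preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). Truncation to leading eigenvectors appears under a rank constraint (Shi et al., 2024) and during training (Zhang et al., 2025). Bordelon et al. (2025) derive scaling laws in width and depth for deep linear attention. Raj and Reddy (2026) allow feedforward blocks. In an infinite-context limit, they show that leading eigenvectors are the best adaptive linear measurements of a Gaussian task.

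Our setting allows every function of the embedded prompt, at finite context length. Unconstrained optimal models are Bayesian (Xie et al., 2022), and Lin and Lee (2024) study the resulting competition between prior and context. Bai et al. (2023) show that transformers can select a ridge penalty when tasks have mixed noise levels. Here that ability arises without any pretraining noise.

**Misspecified regression.** It is classical that omitted Gaussian features act as noise (Breiman and Freedman, 1983; Hastie et al., 2022). It is also classical that tails decide conflicts between prior and data (O'Hagan and Pericchi, 2012). We use both ideas, with the tail determined by the width. The resulting estimator is related to square-root regression (Belloni et al., 2011). Our widest regime is the tempered overfitting of Mallinar et al. (2022).

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. The density of $\mathcal N(0,K)$ is $\varphi(\cdot\,;K)$. The symbols $h$, $H$ and $I$ denote differential entropy, entropy and mutual information. Unless stated otherwise, $\gamma,\gamma_1,\gamma_2,\dots$ are independent standard normals.

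**In-context learning.** A task is a vector $w\in\mathbb R^d$. A pretraining sequence has $N$ independent inputs $x_i\sim\mathcal N(0,I_d)$ with exact labels $y_i=\langle w,x_i\rangle$. An evaluation prompt has $M<N$ examples, whose labels may be corrupted, and a fresh query $x_q$.

**Width-$r$ models.** Let $1\le r<d$. A model consists of an embedding matrix $E\in\mathbb R^{r\times d}$ and an arbitrary measurable rule $F$ that outputs a density for the next label. Its pretraining loss is
$$
\frac1N\sum_{i=1}^N\mathbb E\big[-\log F(y_i\mid Ex_1,y_1,\dots,Ex_{i-1},y_{i-1},Ex_i)\big].
$$
Its prediction $f$ is the mean of this density.

The class contains every causal transformer of residual width $r$ that reads inputs and labels as separate tokens, as in Garg et al. (2022). Depth, heads, attention type, feedforward blocks and positional encodings are unrestricted. Since deep transformers of fixed width are universal approximators (Yun et al., 2020), we regard the class as a model of unlimited depth.

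## 4 Linear Regression

**Data and task.** Let $w\sim\mathcal N(0,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. This is the setting of Shi et al. (2024) after whitening the inputs. The embedding absorbs the change of coordinates.

### 4.1 Optimal Solution

Let $f_r^*$ be the model that keeps the first $r$ coordinates and outputs the true conditional density of the next label.

To write its prediction, let $U\in\mathbb R^{M\times r}$ hold the embedded examples, with columns $u_j$. Put $a=(w_1,\dots,w_r)$, $\Lambda_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $G=U\Lambda_rU^\top$. Let $\nu_r$ be the law of the *hidden energy*
$$
T=\sum_{j>r}w_j^2\overset{d}{=}\sum_{j>r}\lambda_j\gamma_j^2 .
$$
Clean labels satisfy $y=Ua+\sqrt T g$, with $g$ an independent standard normal vector. Bayes' rule gives the prediction $\sum_{j\le r}\hat a_jx_{q,j}$, where
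$$
\hat a=\int\hat a(t)\,\rho(dt),\qquad
\hat a(t)=\Lambda_rU^\top(G+tI)^{-1}y,\qquad
\rho(dt)\propto\varphi(y;G+tI)\,\nu_r(dt).\tag{1}
$$
Thus $f_r^*$ performs ridge regression and infers the penalty $t$ from the prompt.

**Theorem 4.1 (Optimal width-$r$ solution).**

*(a) For every $d,r,\Lambda$ and $N\ge2$, the pretraining loss of $f_r^*$ is within $(2\log N+C)/N$ of the infimum over all width-$r$ models. Here $C$ is an absolute constant. Among models whose embedding selects $r$ coordinates, $f_r^*$ is exactly optimal.*

*(b) If $\lambda_r>\lambda_{r+1}$, there is $N_0(\Lambda,r)$ such that, for $N\ge N_0$, every optimal width-$r$ model agrees with $f_r^*$ almost everywhere.*

*Proof sketch.* A general embedding correlates the visible coefficients with the hidden energy, so the apparent noise level carries information about the task. We show that this information is worth only $O(\log N)$ nats over the whole sequence. Up to that error, the loss is concave in the feature variances, so some coordinate embedding is best. A data-processing argument orders the coordinate embeddings. For (b), a reflection symmetry makes any gain from misalignment quadratic in the angle, with coefficient $O(\log N)$. The cost has coefficient of order $N$. See Appendix B.1.

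### 4.2 Behavior Difference

The evaluation labels are now $y_i=\langle w,x_i\rangle+\sigma\xi_i$, with independent standard normal $\xi_i$. Define
$$
\mathcal L_\sigma(f)=\mathbb E\,(f-\langle w,x_q\rangle)^2 .
$$
Clean prompts have a positive density in the embedded coordinates. Hence the null sets in Theorem 4.1 do not affect this loss.

**Theorem 4.2 (Inverse scaling law).** *Fix $\alpha>1$ and $\sigma>0$, and let $\lambda_j=j^{-\alpha}$. For all $M\ge M_0(\alpha,\sigma)$, all $r\ge1$ and all $d\ge2r+2$,*
$$
\mathcal L_0(f_r^*)\asymp\min\{r,M\}^{1-\alpha},\qquad
\mathcal L_\sigma(f_r^*)\asymp r^{1-\alpha}+\min\Big\{1,\frac{\sqrt{rM^{1/\alpha}}}{M}\Big\}.
$$
*The implied constants depend only on $\alpha$ and $\sigma$.*

*Proof sketch.* A hidden energy $t$ above its usual level has prior cost about $t/(2\lambda_{r+1})$. Explaining the noise with a penalty $t\ll\sigma^2$ costs about $M\sigma^2/(2t)$. These balance at $t=\sigma\sqrt{M\lambda_{r+1}}$. Ridge regression with this penalty fits the features with $M\lambda_j\gtrsim t$, and each costs about $\sigma^2/M$. See Appendix B.2.

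**Implications.** There are three regimes.

| Width | Response to noise | Order of noisy error |
|---|---|---|
| $r\lesssim M^{1/\alpha}$ | infers the right order of the noise | $r^{1-\alpha}$ |
| $M^{1/\alpha}\lesssim r\lesssim M^{2-1/\alpha}$ | underestimates the noise | $\sqrt{rM^{1/\alpha}}/M$ |
| $r\gtrsim M^{2-1/\alpha}$ | fits a constant fraction of the noise | $1$ |

The best number of features to fit is of order $M^{1/\alpha}$. In the middle regime, the model fits the geometric mean of this number and its width. The noise term therefore grows like $\sqrt r$, whereas it grows like $r$ for linear attention.

For $M\ll r\ll M^{2-1/\alpha}$, the clean error has stopped changing in order, but the noisy error keeps growing.

The next result holds for every spectrum and every prompt length.

**Theorem 4.3 (Behavior under unbounded noise).** *For every $\Lambda$, $1\le r<d$ and $M\ge1$,*
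$$
\lim_{\sigma\to\infty}\mathcal L_\sigma(f_r^*)=\operatorname{tr}\Lambda+\frac{\lambda_1^2+\dots+\lambda_r^2}{\lambda_{r+1}} .
$$

**Implications.** A nonzero predictor that is linear in the labels has error growing at least like $\sigma^2$. Discarding even one feature makes the error of $f_r^*$ bounded. The limiting error increases strictly with the width, and it depends on the discarded features only through the strongest one. The proof is in Appendix B.3.

## 5 Semantic Priors and Flipped Labels

**Data and task.** We give the first feature a stable meaning across tasks. Let the coordinates of $w$ be independent, with
$$
w_1\sim\mathcal N(1,\varepsilon),\qquad w_j\sim\mathcal N(0,\lambda_j),\quad\lambda_j=j^{-\alpha}\quad(j\ge2),
$$
where $\alpha>1$ and $0<\varepsilon\le1$. A small $\varepsilon$ means a strong semantic prior.

### 5.1 Optimal Solution

**Theorem 5.1 (Optimal solution with a semantic prior).** *For $N\ge N_0(d,r,\alpha,\varepsilon)$, the optimal width-$r$ model is unique almost everywhere and keeps the first $r$ coordinates. Its coefficient vector is $e_1+\hat a$. Here $\hat a$ is given by (1), with $y$ replaced by $y-u_1$ and $\Lambda_r$ replaced by $\operatorname{diag}(\varepsilon,\lambda_2,\dots,\lambda_r)$.*

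Write $\hat w_1=1+\hat a_1$ for the weight that this model puts on the semantic feature. On clean prompts, $\mathbb E(\hat w_1-1)^2\le\varepsilon$ at every width.

### 5.2 Behavior Difference

We now flip every label in the prompt, so that $y_i=-\langle w,x_i\rangle$. The value $\hat w_1=1$ means that the model keeps its prior. The value $\hat w_1=-1$ means that it follows the labels.

**Theorem 5.2 (Emergence of overriding).** *Fix $\eta>0$. Let $M\to\infty$ and $\varepsilon\to0$, with $M^{1/\alpha+\eta}\le r\le M^{2-1/\alpha-\eta}$ and $d\ge2r+2$. Put $r_c=(\varepsilon^2M)^{-1/\alpha}$, and suppose that $(r/r_c)^{\alpha/2}\to\kappa\in[0,\infty]$. Then, on flipped prompts,*
$$
\hat w_1\longrightarrow\max\{1-\kappa,\,-1\}\quad\text{in probability}.
$$

**Implications.** Take $\varepsilon=M^{-p}$ with $1<p<\alpha$, which places $r_c$ inside the permitted range for small $\eta$. Models much narrower than $r_c$ keep their semantic prior. The weight changes sign at $r_c$, and the reversal is complete from $4^{1/\alpha}r_c$ onward.

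All these models see the semantic feature and hold the same prior about it. The narrow ones attribute the contradiction to features they cannot see. For the wide ones, that explanation is less likely than a reversal of meaning. Both theorems are proved in Appendix C.

## 6 More Discussions about Noise

**Arbitrary weights.** Some robustness follows from width alone. Let $\mathbb P_\sigma$ be the law of a sequence from Section 4 with noise $\sigma$ on every label. Define
$$
\beta_r(\sigma,\delta)=\sup\{\mathbb P_\sigma(A):\mathbb P_0(A)\le\delta\}.
$$
The supremum ranges over all $E\in\mathbb R^{r\times d}$, all lengths $n$, and all events $A$ determined by $(Ex_i,y_i)_{i\le n}$. It measures how often noise can trigger a behavior that is rare on clean prompts.

**Theorem 6.1 (Exact sensitivity at width $r$).** *For every $E$ and $n$, there is a Markov kernel, independent of $\sigma$, that turns the scalar $T+\sigma^2$ with $T\sim\nu_r$ into the embedded noisy sequence. For $0<\delta<1$, the quantity $\beta_r(\sigma,\delta)$ equals the power of the best level-$\delta$ test of $T$ against $T+\sigma^2$.*

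**Corollary 6.2.**

*(a) If $r\le d-2$, every nonnegative function $\Psi$ of the embedded sequence satisfies $\mathbb E_\sigma\Psi\le e^{\sigma^2/(2\lambda_{r+2})}\mathbb E_0\Psi$. In particular, every width-$r$ model satisfies, at every prompt length,*
$$
\mathcal L_\sigma(f)+\sigma^2\le e^{\sigma^2/(2\lambda_{r+2})}\,\mathcal L_0(f).
$$

*(b) Let $\lambda_j=j^{-\alpha}$ and $d\ge2r+2$, and let $\delta$ be below an absolute constant. With constants depending only on $\alpha$,*
$$
\inf\{\sigma^2:\beta_r(\sigma,\delta)\ge\tfrac12\}\asymp r^{-\alpha}\Big(\sqrt{r\log(1/\delta)}+\log(1/\delta)\Big).
$$

The proofs are in Appendix D. The upper bounds on sensitivity also cover classification labels $\operatorname{sign}(\langle w,x\rangle+\sigma\xi)$, since these are functions of the regression labels.

**Nearly optimal models.** If $f$ uses the same embedding as $f_r^*$, part (a) gives
$$
\mathbb E_\sigma(f-f_r^*)^2\le e^{\sigma^2/(2\lambda_{r+2})}\big(\mathcal L_0(f)-\mathcal L_0(f_r^*)\big).
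$$
Approaching the optimum on clean prompts therefore forces its behavior on noisy ones. The guarantee weakens as the width grows, and part (b) shows that some weakening is unavoidable.

## 7 Conclusion

We characterized optimal in-context regression when only the width is constrained. The discarded features teach a narrow model to doubt its labels, and widening the model removes that lesson. This one mechanism yields a square-root inverse scaling law, a critical width for overriding semantic priors, and a robustness guarantee for all weights.

## References

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS.
- Bai, Chen, Wang, Xiong, Mei (2023). Transformers as statisticians. NeurIPS.
- Belloni, Chernozhukov, Wang (2011). Square-root lasso. *Biometrika*.
- Bordelon, Letey, Pehlevan (2025). Theory of scaling laws for in-context regression: depth, width, context and time. Preprint.
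- Breiman, Freedman (1983). How many variables should be entered in a regression equation? *JASA*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Eckart, Young (1936). The approximation of one matrix by another of lower rank. *Psychometrika*.
- Garg, Tsipras, Liang, Valiant (2022). What can transformers learn in-context? NeurIPS.
- Hastie, Montanari, Rosset, Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*.
- Krishna Kumar (2025). Semantic anchors in in-context learning. arXiv:2511.21038.
- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*.
- Lin, Lee (2024). Dual operating modes of in-context learning. ICML.
- Mallinar et al. (2022). Benign, tempered, or catastrophic. NeurIPS.
- Mahankali, Hashimoto, Ma (2024). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR.
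- Min et al. (2022). Rethinking the role of demonstrations. EMNLP.
- O'Hagan, Pericchi (2012). Bayesian heavy-tailed models and conflict resolution: a review. *Brazilian Journal of Probability and Statistics*.
- Raj, Reddy (2026). When does depth matter for in-context learning? arXiv:2606.16694.
- Shi, Wei, Xu, Liang (2024). Why larger language models do in-context learning differently? ICML. arXiv:2405.19592.
- Wei et al. (2023). Larger language models do in-context learning differently. arXiv:2303.03846.
- Xie, Raghunathan, Liang, Ma (2022). An explanation of in-context learning as implicit Bayesian inference. ICLR.
- Yun, Bhojanapalli, Rawat, Reddi, Kumar (2020). Are transformers universal approximators of sequence-to-sequence functions? ICLR.
- Zhang, Frei, Bartlett (2024). Trained transformers learn linear models in-context. *JMLR*.
- Zhang, Singh, Latham, Saxe (2025). Training dynamics of in-context learning in linear attention. ICML.
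- Zhang, Zhou (2020). On the non-asymptotic and sharp lower tail bounds of random variables. *Stat*.

# Appendix

## A Limitations

We do not know whether the error term in Theorem 4.1(a) can be removed for all $N$. Inputs and tasks are Gaussian, and the bottleneck is a linear embedding. We do not treat the parity setting of Shi et al. (2024) or training dynamics. For wide models, heavily corrupted prompts are exponentially rare in pretraining. A model trained on finite data need not match the optimum on them.

## B Deferred Proof for Linear Regression

The auxiliary Lemmas B.1–B.4 are in Appendix B.4.

### B.1 Proof of Theorem 4.1

Let $X\in\mathbb R^{N\times d}$ hold the inputs, and let $P$ project onto the row space of $E$. For fixed $E$, the best rule is the true conditional density, which is unique almost everywhere. By the chain rule, its loss is $h(P)/N$, where $h(P)=h(y\mid XP)$.

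Enlarging $P$ cannot increase $h(P)$, so we take $\operatorname{rank}P=r$. This also suffices for uniqueness, because a smaller subspace lies in more than one subspace of dimension $r$.

Choose an orthonormal basis whose first $r$ vectors span the range of $P$, and write $w=(a,b)$ in it. Then
$$
y=Ua+\sqrt Tg,\qquad T=\|b\|^2,\tag{2}
$$
where $U$ and $g$ are standard normal and $U,g,w$ are independent.

**Step 1: an entropy formula.** Choose the basis so that both diagonal blocks of $\Lambda$ are diagonal. Let $\theta\in\mathbb R^d$ be the resulting diagonal. Write $a_j=\sqrt{\theta_j}\gamma_j$ for $j\le r$ and $b_l=\sqrt{\theta_l}\gamma_l$ for $l>r$. Within each group the $\gamma$'s are independent. The cross-correlation matrix $R=(\mathbb E\gamma_j\gamma_l)$ has $\|R\|\le1$. Define
$$
K_t=\sum_{j\le r}\theta_ju_ju_j^\top+tI,\qquad
\Phi(\theta)=\tfrac12\mathbb E\log\det(2\pi eK_T).
$$
We claim that
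$$
|h(P)-\Phi(\theta)|\le\log N+C.\tag{3}
$$

Put $m_j(t)=\theta_j\mathbb E[u_j^\top K_t^{-1}u_j]$. Then
$$
0\le-tm_j'(t)\le m_j(t)\le1,\qquad \sum_jm_j(t)+t\,\mathbb E\operatorname{tr}K_t^{-1}=N.
$$
Cross terms vanish under $u_j\mapsto-u_j$, so
$$
\mathbb E[y^\top K_T^{-1}y]=N+\sum_j\operatorname{Cov}(\gamma_j^2,m_j(T)).
$$
We have $\mathbb E[\gamma_j^2-1\mid b]=(\sum_lR_{jl}\gamma_l)^2-\sum_lR_{jl}^2$, and $T$ is even in each $\gamma_l$. Hence
$$
\operatorname{Cov}(\gamma_j^2,m_j(T))=\sum_lR_{jl}^2\operatorname{Cov}(\gamma_l^2,m_j(T)).
$$
The function $m_j$ is nonincreasing, while $m_j+\log$ is nondecreasing. Each covariance on the right therefore lies in $[-\operatorname{Cov}(\gamma_l^2,\log T),0]$.

Let $\chi=\sum_{l>r}\gamma_l^2$. Since $T/\chi$ is independent of $\chi$,
$$
\sum_l\operatorname{Cov}(\gamma_l^2,\log T)=\operatorname{Cov}(\chi,\log\chi)=2.
$$
Using $\sum_jR_{jl}^2\le1$, we obtain
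$$
N-2\le\mathbb E[y^\top K_T^{-1}y]\le N.\tag{4}
$$

Round $T$ up to $\bar T$ on the grid $\{(1+1/N)^i\,\mathbb ET:i\in\mathbb Z\}$. Concavity gives $\mathbb E\log(T/\mathbb ET)\ge\mathbb E\log\gamma^2$. Also $\mathbb E\log_+(T/\mathbb ET)\le1$. The grid index thus has mean absolute value at most $CN$, so $H(\bar T)\le\log N+C$.

Let $\mathcal H=\mathbb E[-\log\varphi(y;K_{\bar T})]$. From $K_T\preceq K_{\bar T}\preceq(1+1/N)K_T$ and (4), we get $|\mathcal H-\Phi(\theta)|\le2$.

The difference $\mathcal H-h(y\mid U,\bar T)$ is the conditional relative entropy of $y$ from $\mathcal N(0,K_{\bar T})$. This Gaussian arises by drawing $a$ from its marginal law and then $y\sim\mathcal N(Ua,\bar TI)$. Data processing, the chain rule and convexity give
$$
0\le\mathcal H-h(y\mid U,\bar T)\le I(a;\bar T)+N\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,T)\,\|\,\mathcal N(0,\bar T)\big)\le H(\bar T)+\tfrac12 .
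$$
Finally, $0\le h(P)-h(y\mid U,\bar T)\le H(\bar T)$. These bounds prove (3).

**Step 2: reduction to coordinates.** The matrix $K_T$ is linear in $\theta$, so $\Phi$ is concave. By the theorems of Schur and Birkhoff, $\theta$ is a convex combination of permutations of $(\lambda_j)$. Some permutation therefore has a value of $\Phi$ at most $\Phi(\theta)$. Applying (3) twice gives a coordinate projector $P'$ with
$$
h(P')\le h(P)+2\log N+C.
$$

**Step 3: ordering the coordinates.** Let $X_l$ be column $l$ of $X$. Take a set $S$ of $r-1$ coordinates and $i,j\notin S$ with $\lambda_i\le\lambda_j$. Put $c^2=\lambda_i/\lambda_j$. Let $T_i$ and $T_j$ be the hidden energies when $S\cup\{i\}$ and $S\cup\{j\}$ are kept.

By Lemma B.1, applied term by term, there is an independent $Y\ge0$ with $c^2T_j+Y\overset d=T_i$. With fresh copies $w'$ and $g'$, set
$$
y'=cy+\sqrt{1-c^2}\sum_{l\in S}w_l'X_l+\sqrt Yg'.
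$$
Then $(X_S,X_j,y')\overset d=(X_S,X_i,y)$. Data processing gives
$$
I(y;X_i\mid X_S)=I(y';X_j\mid X_S)\le I(y;X_j\mid X_S).
$$
Replacing $i$ by $j$ cannot increase the loss. Repeating this exchange proves (a).

**Step 4: exact optimality.** We prove a statement that also covers Theorem 5.1. Let $w\sim\mathcal N(\bar w,\Sigma)$, where $\Sigma\succ0$ is diagonal and $\bar w$ is a multiple of $e_1$. Suppose that $\Sigma+\bar w\bar w^\top$ has diagonal $s_1\ge\dots\ge s_d$, with $s_r>s_{r+1}$. Constants in this step may depend on everything except $P$ and $N$.

Let $P_*$ keep the first $r$ coordinates, and put $\vartheta=r-\operatorname{tr}(PP_*)$. By (2),
$$
h(P)=\tfrac N2\,\mathbb E\log(2\pi eT_P)+I_P,\qquad I_P=I(w;y\mid U).\tag{5}
$$

*The first term.* If $b\sim\mathcal N(\bar b,B)$, then
$$
\mathbb Ee^{-x\|b\|^2}=\det(I+2xB)^{-1/2}e^{-z},\qquad z=x\,\bar b^\top(I+2xB)^{-1}\bar b.
$$
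For the centered Gaussian with covariance $B+\bar b\bar b^\top$, the factor $e^{-z}$ becomes $(1+2z)^{-1/2}$, which is at least as large. Since $\log t=\int_0^\infty(e^{-x}-e^{-xt})\,dx/x$,
$$
\mathbb E\log T_P\ge\mathbb E\log\sum_{l>r}s_l'\gamma_l^2 ,
$$
where $s_l'$ are the ordered eigenvalues of $B+\bar b\bar b^\top$. Interlacing gives $s_l\le s_l'\le s_1$. Taking traces gives $\sum_l(s_l'-s_l)\ge(s_r-s_{r+1})\vartheta$. Using $\log(x'/x)\ge(x'-x)/x'$, we find
$$
\mathbb E\log T_P-\mathbb E\log T_{P_*}\ge\mathbb E\frac{\sum_l(s_l'-s_l)\gamma_l^2}{s_1\sum_l\gamma_l^2}\ge c\vartheta.\tag{6}
$$

*The second term.* By the CS decomposition, we may use the basis
$$
O=\begin{pmatrix}(I-V^\top V)^{1/2}&-V^\top\\V&(I-VV^\top)^{1/2}\end{pmatrix},\qquad\|V\|_F^2=\vartheta .
$$
Let $\ell$ be the log density of $w$. The vector $v=(a,b)$ has log density $\ell(Ov)$. The terms of $\ell(Ov)-\ell(v)$ that are linear in $V$ are odd in $b$. The remainder has absolute value at most $C\vartheta(1+\|v\|^2)$.

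Symmetrizing the law under $b\mapsto-b$ does not change $I_P$. Since $\cosh\ge1$, the symmetrized density is at least
$$
\exp\big(\ell(v)-C\vartheta(1+\|v\|^2)\big).
$$
For $s\ge0$,
$$
\ell((1+s)v)-\ell(v)\le\tfrac s2\big(\|\bar w\|_{\Sigma^{-1}}^2-\|v\|_{\Sigma^{-1}}^2\big).
$$
Take $s$ to be a large constant times $\vartheta$. The symmetrized density then dominates $e^{-C'\vartheta}$ times the density of $w/(1+s)$.

Mutual information through (2) is nonnegative, concave in the prior, and invariant under scaling $v$. Hence
$$
I_P\ge e^{-C'\vartheta}I_{P_*}\ge(1-C'\vartheta)I_{P_*}.\tag{7}
$$
After subtracting the known mean from $y$, equation (3) gives
$$
I_{P_*}\le\tfrac r2\,\mathbb E\log\big(1+N\operatorname{tr}\Sigma/T_{P_*}\big)+\log N+C=O(\log N).
$$
By (5)–(7), $h(P)-h(P_*)\ge\vartheta(cN-C\log N)$. For large $N$ this is positive whenever $P\ne P_*$. ∎

### B.2 Proof of Theorem 4.2

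Write $\mu=\lambda_{r+1}$ and $\tau=\sum_{j>r}\lambda_j$. Let $g_1\ge\dots\ge g_M$ be the eigenvalues of $G$, and let $\tilde y_i$ be the coordinates of $y$ in an eigenbasis. Define
$$
Q(t)=y^\top(G+tI)^{-1}y,\qquad q=\int\varphi(y;G+tI)\,\nu_r(dt),\qquad\Xi=-\log\Big(q\prod_i|\tilde y_i|\Big).\tag{8}
$$
We keep this notation in the rest of the appendix.

In this proof, constants depend only on $\alpha$ and $\sigma$. We have $\tau\asymp r^{1-\alpha}$ and
$$
\mathcal L_\sigma(f_r^*)=\tau+\mathbb E\|\hat a-a\|^2.
$$
Put $v=T+\sigma^2$. Given $(U,T)$, we can write $\tilde y_i=\sqrt{g_i+v}\,\zeta_i$ with independent standard normal $\zeta_i$.

**Step 1: the design.** An $m\times n$ standard Gaussian matrix with $m\ge n$ has all singular values within $\sqrt n+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence the following event $\mathcal E$ has probability at least $1-Ce^{-cM}$:

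- $\|U_{\le j}\|^2\le C(M+j)$ for every $j\le r$;
- $U_{\le j_0}^\top U_{\le j_0}\succeq cMI$ for $j_0=\min\{r,\lfloor M/2\rfloor\}$;
- $U_{\le2M}U_{\le2M}^\top\succeq cMI$ if $r\ge2M$.

Let $G_{>j}=\sum_{j<l\le r}\lambda_lu_lu_l^\top$. On $\mathcal E$, summing over dyadic blocks gives
$$
\|G_{>j}\|\le C(M+j)(j+1)^{-\alpha},\qquad\text{and so}\qquad g_i\le CMi^{-\alpha}.\tag{9}
$$
Also $g_i\ge cMi^{-\alpha}$ for $i\le j_0$, and $g_M\ge cM^{1-\alpha}$ if $r\ge2M$. Splitting $x\in\mathbb R^r$ at coordinate $j_0$ and using (9) gives
$$
M\|x\|^2\le C\big(\|Ux\|^2+M^{1-\alpha}\|x\|_{\Lambda_r^{-1}}^2\big).\tag{10}
$$

**Step 2: ridge regression.** Fix $0<c_1<C_1$. Let $t_0\ge M^{1-\alpha}$ be a function of $T$, and put $k=\lceil(M/t_0)^{1/\alpha}\rceil$. We claim that
$$
\mathbb E\Big[1_{\mathcal E}\sup_{c_1t_0\le t\le C_1t_0}\|\hat a(t)-a\|^2\,\Big|\,T\Big]\le C(v+t_0)\frac kM.\tag{11}
$$

Write $a=a'+a''$, where $a'$ keeps the first $k$ coordinates. Put $e=y-Ua$, $B=U^\top U+t\Lambda_r^{-1}$ and $D=MI+t_0\Lambda_r^{-1}$. By (10), $B\succeq cD$. Moreover,
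$$
B(\hat a(t)-a')=U^\top e+U^\top Ua''-t\Lambda_r^{-1}a'.
$$
Taking $B^{-1}$-norms yields
$$
M\|\hat a(t)-a'\|^2\le C\big(\|U^\top e\|_{D^{-1}}^2+\|Ua''\|^2+t_0\|a'\|_{\Lambda_r^{-1}}^2\big).
$$
The first term has conditional mean $v\sum_jM\lambda_j/(M\lambda_j+t_0)\le Cvk$. The other two, and $M\|a''\|^2$, have means at most $Ct_0k$. This proves (11), including when $\sigma=0$.

**Step 3: the inferred penalty.** With probability at least $1-Ce^{-cM}$, the event $\mathcal E$ holds together with
$$
\|\zeta\|^2\le2M,\qquad\sum_{i>M/2}\zeta_i^2\ge M/4,\qquad\prod_i|\zeta_i|\ge e^{-CM}.
$$
The last bound follows from Markov's inequality for $\prod_i|\zeta_i|^{-1/2}$. Work on this event. A small constant $\eta\le1$ is chosen below.

*Case I: $r\le\eta M^{2-1/\alpha}$.* Put
$$
t_*=\min\{v,\sqrt{M\mu v}\},\qquad n=Mv/t_*\ge\max\{M,t_*/\mu\}.
$$
The ratio $t_*/M^{1-\alpha}$ is as large as we wish when $\eta$ is small and $M$ is large. Also $\tau\le Ct_*$. Indeed, $\tau\le Cv$ always, $\tau\le C\sqrt{M\mu}$ when $r\le M$, and $\tau\le CM^{1-\alpha}$ when $r>M$.

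By Lemma B.2, $\nu_r([t_*,Ct_*])\ge e^{-Cn}$. On this interval, $g_i+t\le C(g_i+v)$ and $Q(t)\le2n$. Therefore
$$
q\ge e^{-Cn}\prod_i(g_i+v)^{-1/2},\qquad\Xi\le Cn,\tag{12}
$$
with $C$ independent of $\eta$.

For $t\le c_1t_*$, the bound (9) gives
$$
Q(t)\ge\frac{Mv}{4(c_1t_*+CM^{1-\alpha})}.
$$
Choose $c_1$ small and then $\eta$ small. Lemma B.3 gives $\rho(t<c_1t_*)\le e^{-M}$.

For the upper tail, suppose first that $t_*<v$. Then $n=t_*/\mu$, and Lemmas B.2 and B.3 give $\rho(t>C_1t_*)\le e^{-M}$ for large $C_1$.

If $t_*=v$, then $n=M$. Since $g_i\le v$ for $i>M/2$, every $t>C_1v$ satisfies
$$
\varphi(y;G+tI)\le(2/C_1)^{M/4}\prod_i(g_i+v)^{-1/2}.
$$
The same tail bound follows from (12). Thus
$$
\rho([c_1t_*,C_1t_*])\ge1-2e^{-M}.\tag{13}
$$

*Case II: $r>\eta M^{2-1/\alpha}$.* For large $M$ we have $r\ge2M$. Suppose also that $v\le C$. The interval $[0,2\tau]$ has prior mass at least $1/2$. On it, $g_i+t\le C(g_i+v)$ and $Q(t)\le2M(1+v/g_M)\le CM^\alpha$. Hence $\Xi\le CM^\alpha$. Since $\tau\le CM^{1-\alpha}$ and $M^{1-\alpha}/\mu\ge cM^\alpha$, Lemmas B.2 and B.3 give
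$$
\rho(t\le CM^{1-\alpha})\ge\tfrac12.\tag{14}
$$

**Step 4: the noisy upper bound.** In Case I, use Jensen's inequality and (11) with $t_0=t_*$. We have $t_*\le v$, $v\ge\sigma^2$ and $\mathbb Ev\le C$. The penalties in (13), on the event of Step 3, therefore contribute at most
$$
\frac CM\max\{M^{1/\alpha},\sqrt{rM^{1/\alpha}}\}.
$$
This is within the claimed bound, because $M^{1/\alpha-1}\le r^{1-\alpha}$ when $r\le M^{1/\alpha}$.

The remaining pairs of prompt and penalty have joint probability at most $Ce^{-cM}$. On every prompt, restricting the integral for $q$ to $[1,C]$ gives
$$
\Xi\le\sum_i\log_+\frac1{|\tilde y_i|}+CM\log(C+\operatorname{tr}G)+\|y\|^2+\frac C\mu .
$$
Thus $\mathbb E\Xi^2$ is bounded by a polynomial in $M$. By Lemma B.3, so is $\mathbb E\int\|\hat a(t)\|^4d\rho$. Cauchy–Schwarz makes the remaining contribution exponentially small.

In Case II, every $t$ satisfies $\|U\hat a(t)\|\le\|y\|$ and $\|\hat a(t)\|_{\Lambda_r^{-1}}^2\le\|y\|^2/g_M$. On $\mathcal E$, (10) gives $\|\hat a\|^2\le C\|y\|^2/M$, which has bounded mean.

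Off $\mathcal E$, use $\|\hat a\|^2\le\|y\|^2/g_M$ and
$$
g_M^{-1}\le(2M)^\alpha\operatorname{tr}\big((U_{\le2M}U_{\le2M}^\top)^{-1}\big).
$$
Each diagonal entry of this inverse has the law of $1/\chi_{M+1}^2$. The fourth moment of $g_M^{-1}$ is therefore polynomially bounded, and this contribution is negligible too.

**Step 5: the noisy lower bound.** Let $A_0$ be a large constant. For $r\le A_0M^{1/\alpha}$, the bound $\mathcal L_\sigma\ge\tau$ suffices. Otherwise put
$$
t_\circ=\max\{\sqrt{M\mu},M^{1-\alpha}\},\qquad k=\big\lfloor\tfrac18(M/t_\circ)^{1/\alpha}\big\rfloor .
$$
Then $2k\le j_0$ and $k/M\asymp\min\{1,\sqrt{rM^{1/\alpha}}/M\}$. Taking $A_0$ and $M$ large makes $t_\circ$ as small as needed.

Let $\Pi$ project onto eigenvectors $k+1,\dots,2k$ of $G$. Their eigenvalues have order $t_\circ$ on $\mathcal E$. Split $a=a'+a''$ at this $k$. By (13), (14), chi-square concentration and Markov's inequality, the following hold together with $\mathcal E$ with probability at least $1/2$:
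$$
\rho(t\le Ct_\circ)\ge\tfrac12,\qquad\|\Pi y\|^2\ge ck,\qquad\|a'\|_{\Lambda_r^{-1}}^2\le Ck,
$$
$$
\|\Pi Ua\|^2+\|Ua''\|^2+M\|a''\|^2\le Ct_\circ k.
$$
The $i$th eigencoordinate of $U\hat a$ is $\tilde y_i\int g_i/(g_i+t)\,d\rho$. Hence $\|\Pi U\hat a\|^2\ge ck$. For small $t_\circ$, the vector $x=\hat a-a'$ therefore satisfies $\|Ux\|^2\ge ck$.

We next show that
$$
\|Ux\|^2\le CM\|x\|^2+Ct_\circ k.\tag{15}
$$
Split the columns at $j=A_1M$, where $A_1\ge2$ is a large integer. The first $j$ columns have squared operator norm at most $CA_1M$. This proves (15) if $r\le j$.

If $r>j$, then $x_{>j}=\hat a_{>j}$. Since $\hat a$ lies in the range of $\Lambda_rU^\top$,
$$
\|\hat a\|_{\Lambda_r^{-1}}^2=\|U\hat a\|_{G^{-1}}^2\le2\|Ux\|^2/g_M+2\|a'\|_{\Lambda_r^{-1}}^2 .
$$
By (9),
$$
\|U_{>j}x_{>j}\|^2\le CA_1^{1-\alpha}\|Ux\|^2+CM^{1-\alpha}k.
$$
For large $A_1$ the first term can be absorbed, proving (15).

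For small $t_\circ$, it follows that $\|x\|^2\ge ck/M$, and then $\|\hat a-a\|^2\ge ck/M$.

**Step 6: the clean loss.** When $\sigma=0$, $\hat a$ is the posterior mean. It is at least as accurate as $1_{\mathcal E}\hat a(M^{1-\alpha})$. By (11), $\mathcal L_0\le C(\tau+M^{1-\alpha})$.

Conversely, $\mathcal L_0\ge\tau$. Even given the complete inputs, the posterior covariance of $w$ differs from $\Lambda$ by a matrix of rank at most $M$. Its trace is therefore at least $\sum_{j>M}\lambda_j$. This has order $M^{1-\alpha}$ when $r\ge M$. ∎

### B.3 Proof of Theorem 4.3

Constants here may depend on $\Lambda,r,M$. Fix the inputs, $w$ and $\xi$, and let $\sigma\to\infty$. Almost surely, Lemma B.4 applies with $t_*=\sqrt\mu\,\|y\|$, $b=1$ and $\kappa=0$.

Thus $t/t_*$ concentrates at $1$. By Lemma B.3 and Cauchy–Schwarz, the penalties outside any fixed neighborhood contribute at most $(4\lambda_1\Xi e^{-cn})^{1/2}\to0$ to $\hat a$. Therefore
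$$
\hat a\longrightarrow\frac{\Lambda_rU^\top\xi}{\sqrt\mu\,\|\xi\|}.
$$
The limit is independent of $w$ and has law $\mathcal N(0,\Lambda_r^2/\mu)$. It remains to prove uniform integrability.

Put $Z=\sum_i\log_+(1/|\tilde y_i|)$. Restricting the integral for $q$ to $[1+\|y\|,\,C(1+\|y\|)]$ gives
$$
\Xi\le C(1+\|y\|+\|U\|^2)+Z.
$$
We claim that $\|\hat a\|^2\le C(1+\|U\|^2+Z)$. If $\|y\|\le C'(1+\|U\|^2+Z)$, this follows from $\|\hat a\|^2\le4\lambda_1\Xi$.

Otherwise $\Xi\le C\|y\|$. Choose $c$ small and then $C'$ large. Every $t\le c\|y\|$ satisfies $Q(t)\ge\|y\|/(2c)\ge8\Xi$. Hence
$$
\int_{t\le c\|y\|}Q\,d\rho\le8e^{-\Xi}\int e^{Q/4}d\rho\le8 .
$$
For $t>c\|y\|$, we have $\|\hat a(t)\|\le\lambda_1\|U\|/c$. This proves the claim.

Given $(U,T)$, each $\tilde y_i$ is Gaussian with variance at least $\sigma^2$. So $Z$ has uniformly bounded moments for $\sigma\ge1$. We may take expectations in the limit, which gives the formula. ∎

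### B.4 Auxiliary Lemmas

The first lemma combines two classical properties of chi-square laws.

**Lemma B.1.** *If $0<c\le c'$ and $m\in\mathbb R$, there is $Y\ge0$, independent of $\gamma$, such that $c'(\gamma+m)^2\overset d=c\gamma^2+Y$.*

*Proof.* The ratio of the Laplace transforms is
$$
\Big(\frac{1+2cs}{1+2c's}\Big)^{1/2}e^{-c'm^2s/(1+2c's)}=\exp\Big(-\int_0^\infty(1-e^{-sx})\psi(x)\,dx\Big),
$$
where
$$
\psi(x)=\frac{e^{-x/(2c')}-e^{-x/(2c)}}{2x}+\frac{m^2}{4c'}e^{-x/(2c')}.
$$
This function is nonnegative and integrable. Take $Y$ compound Poisson with intensity $\psi$. ∎

**Lemma B.2.** *Let $T\sim\nu_r$.*

1. *$\mathbb P(T>t)\le e^{(2\tau-t)/(4\mu)}$.*
2. *If $t\ge c\tau$, then $\mathbb P(t\le T\le Ct)\ge e^{-Ct/\mu}$, where $C$ depends only on $c$.*
3. *If $t/\tau\to\infty$, then $\log\mathbb P(T>t)=-(1+o(1))\,t/(2\mu)$.*

*Proof.* For $0<s<1$,
$$
\mathbb Ee^{sT/(2\mu)}=\prod_{j>r}(1-s\lambda_j/\mu)^{-1/2}\le\exp\frac{s\tau}{2\mu(1-s)}.
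$$
Markov's inequality gives (1) and the upper bound in (3). The lower bound in (3) follows from $T\ge\mu\gamma_{r+1}^2$. This also gives $\mathbb P(T\ge t)\ge c_0e^{-t/\mu}$ for an absolute $c_0>0$. Subtracting the bound (1) at $Ct$, and using $\tau\ge\mu$, proves (2). ∎

**Lemma B.3.** *With the notation (8),*
$$
\int e^{Q/4}d\rho\le e^\Xi,\qquad\rho\le e^\Xi\nu_r,\qquad\|\hat a(t)\|_{\Lambda_r^{-1}}^2\le Q(t).
$$
*Consequently $\Xi\ge0$, $\int Q\,d\rho\le4\Xi$ and $\int Q^2d\rho\le C(1+\Xi^2)$.*

*Proof.* Maximizing $xe^{-sx^2/2}$ in each eigencoordinate gives, for $0<s<1$,
$$
\varphi(y;G+tI)\le(2\pi es)^{-M/2}\,e^{-(1-s)Q(t)/2}\prod_i|\tilde y_i|^{-1}.\tag{16}
$$
Taking $s=1/2$ proves the first two bounds. The third follows from $G\preceq G+tI$. Jensen's inequality and $\rho(Q>4\Xi+x)\le e^{-x/4}$ give the consequences. ∎

**Lemma B.4 (Laplace's method).** *Consider a sequence of instances of (1) and numbers $t_*>0$. Put $n=t_*/\mu$. Suppose that $\tau=o(t_*)$ and*
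$$
\sum_i\log_+\frac1{|\tilde y_i|}+M\log(2+\|G\|+t_*)=o(n).
$$
*Suppose also that $Q(xt_*)/n\to b/(x+\kappa)$ for every $x>0$, where $b>0$ and $\kappa\in[0,\infty]$. Put $x_0=(\sqrt b-\kappa)_+$. Then $\Xi=O(n)$, and for every $\delta>0$ there is $c>0$ such that eventually*
$$
\rho(|t/t_*-x_0|>\delta)\le e^{-cn}.
$$

*Proof.* The function $J(x)=\tfrac12\big(x+b/(x+\kappa)\big)$ has the unique minimizer $x_0$ on $[0,\infty)$.

For $x_0<x<x'$, Lemma B.2 gives $\nu_r([xt_*,x't_*])=e^{-(x/2+o(1))n}$. On this interval, $Q(t)\le Q(xt_*)$ and $\det(2\pi(G+tI))\le e^{o(n)}$. Letting $x\downarrow x_0$ shows that $q\ge e^{-(J(x_0)+o(1))n}$. In particular, $\Xi=O(n)$.

For $0\le x<x'\le\infty$, apply (16) and Lemma B.2, and then let $s\downarrow0$. The interval $[xt_*,x't_*]$ contributes at most
$$
\exp\Big(-\frac n2\Big(x+\frac b{x'+\kappa}-o(1)\Big)\Big)
$$
to $q$. Cover $\{|x-x_0|\ge\delta\}$ by finitely many short intervals and one half-line. They can be chosen so that each has exponential rate strictly above $J(x_0)$. ∎

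## C Deferred Proof for Flipped Labels

### C.1 Proof of Theorem 5.1

Apply Step 4 of Appendix B.1 with $\bar w=e_1$. The second moments $1+\varepsilon,2^{-\alpha},3^{-\alpha},\dots$ are strictly decreasing. Subtracting $u_1$ from the labels centers the prior, so (1) gives the stated predictor. ∎

### C.2 Proof of Theorem 5.2

Put $t_*=\sqrt{M\mu}$ and $n=t_*/\mu=M/t_*$. The assumptions give
$$
M\log M=o(n),\qquad M^{1-\alpha}=o(t_*),\qquad\varepsilon n\to\kappa.
$$
They also give $\tau=o(t_*)$. Indeed, $\tau/t_*\le Cr^{(1-\alpha)/2}$ when $r\le M$, and $\tau\le CM^{1-\alpha}$ when $r>M$.

Write $G=\varepsilon u_1u_1^\top+G'$, and set
$$
K_t=G'+tI,\qquad A(t)=u_1^\top K_t^{-1}u_1.
$$
The centered flipped labels are
$$
z=y-u_1=-(1+w_1)u_1-z'.
$$
Given $(G',T)$, the vector $z'$ has law $\mathcal N(0,G'+TI)$ and is independent of $u_1$.

Let $g_i'$ be the decreasing eigenvalues of $G'$. In its eigenbasis, $u_1$ has coordinates $\omega_i$ and $z'$ has coordinates $\sqrt{g_i'+T}\,\zeta_i$. All $\omega_i,\zeta_i$ are independent standard normals.

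By (9), $g_i'=o_{\mathbb P}(t_*)$ uniformly over $i\ge\delta M$, for each fixed $\delta>0$. Therefore
$$
A(xt_*)/n\longrightarrow1/x\quad\text{in probability, for every }x>0.\tag{17}
$$

Next we control $z'$, including at very small $t$. By the strong law of large numbers,
$$
R=\max_l\frac{\sum_{i\ge l}\zeta_i^2}{\sum_{i\ge l}\omega_i^2}=O_{\mathbb P}(1).
$$
The weights $1/(g_i'+t)$ are nondecreasing in $i$. Summation by parts gives, for all $t>0$,
$$
\|z'\|_{K_t^{-1}}^2\le\|\zeta\|^2+TR\,A(t).
$$
We have $T\to0$ and $w_1\to1$ in probability, while $\|\zeta\|^2=o_{\mathbb P}(n)$. Since $A$ is decreasing, (17) implies
$$
\|z+2u_1\|_{K_t^{-1}}^2=o_{\mathbb P}(1)\,A(t)
$$
uniformly over $0<t\le xt_*$, for each fixed $x$.

On the same range, the Sherman–Morrison formula gives
$$
\hat a_1(t)=\frac{\varepsilon\,u_1^\top K_t^{-1}z}{1+\varepsilon A(t)}=-\frac{2\varepsilon A(t)}{1+\varepsilon A(t)}+o_{\mathbb P}(1),\tag{18}
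$$
$$
Q(t)=\frac{4A(t)}{1+\varepsilon A(t)}+o_{\mathbb P}(A(t)).
$$
In particular, $Q(xt_*)/n\to4/(x+\kappa)$.

Given $(U,w)$, the vector $z$ is Gaussian with covariance $TI$, and $T\ge\mu\gamma_{r+1}^2$. Its coordinates in an eigenbasis of $G$ thus satisfy
$$
\mathbb E\sum_i\log_+(1/|\tilde z_i|)\le CM\log M.
$$
Also $\|G\|=O_{\mathbb P}(M)$.

Every subsequence now has a further subsequence along which these limits hold almost surely. By monotonicity, it suffices to arrange this for rational $x$. Lemma B.4 applies with $b=4$, and $t/t_*$ concentrates at $x_0=(2-\kappa)_+$.

By Lemma B.3, $\hat a_1(t)^2\le\varepsilon Q(t)$. Penalties outside a fixed neighborhood of $x_0$ therefore contribute at most $(4\Xi e^{-cn})^{1/2}\to0$.

If $\kappa<2$, equations (17) and (18) give
$$
\hat a_1\to-\frac{2\kappa}{x_0+\kappa}=-\kappa .
$$
If $\kappa\ge2$, then for $t\le\delta t_*$ monotonicity gives
$$
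\frac{\kappa}{\delta+\kappa}-o(1)\le\frac{\varepsilon A(t)}{1+\varepsilon A(t)}\le1,
$$
where the left fraction is $1$ when $\kappa=\infty$. Letting $\delta\downarrow0$ gives $\hat a_1\to-2$. Adding the prior mean proves the theorem. ∎

## D Deferred Proof for Arbitrary Weights

### D.1 Proof of Theorem 6.1

We may enlarge the row space of $E$ to dimension $r$ and use (2). Given $a$, the vector $b$ is Gaussian. Its precision matrix is the compression of $\Lambda^{-1}$ to the hidden subspace. By interlacing, the $l$th largest eigenvalue of its covariance is at least $\lambda_{r+l}$.

Apply Lemma B.1 in each eigendirection. It gives
$$
(a,\|b\|^2)\overset d=(a,T+Y),
$$
where $Y\ge0$ and $T\sim\nu_r$ is independent of $(a,Y)$.

The kernel acts on an input $s\ge0$ as follows. It draws $(a,Y)$, $U$ and $g$ independently, and returns
$$
\big(U,\;Ua+\sqrt{s+Y}\,g\big).
$$
For $s=T+\sigma^2$, this has the law of the embedded noisy sequence. Every event of that sequence thus defines a randomized scalar test, which proves the upper bound on $\beta_r$.

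For the converse, keep the first $r$ coordinates. As the sequence length grows, the least-squares residual variance converges in probability to $T+\sigma^2$. Both scalar laws have densities. The optimal power can therefore be approached by finite unions of intervals whose null probability is below $\delta$. Applying these tests to the residual variance proves equality. ∎

### D.2 Proof of Corollary 6.2

**(a)** By Lemma B.1, $T\overset d=\lambda_{r+2}\chi_2^2+Y$ with $Y$ independent. The first summand is exponential with mean $2\lambda_{r+2}$. Shifting it by $\sigma^2$ multiplies its density by at most $e^{\sigma^2/(2\lambda_{r+2})}$. Adding $Y$ and applying the kernel preserve this bound. For the last assertion, take $\Psi=(f-y_q)^2$, where the query label also receives noise.

**(b)** Put $L=\log(1/\delta)$ and $S^2=\sum_{j>r}\lambda_j^2\asymp r^{1-2\alpha}$. Laurent and Massart (2000) show that
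$$
\mathbb P(T\ge\tau+2S\sqrt L+2\mu L)\le\delta.
$$
Chebyshev's inequality gives $\mathbb P(T\ge\tau-2S)\ge1/2$. This threshold test has power at least $1/2$ once $\sigma^2\ge2S\sqrt L+2\mu L+2S$, which proves the upper bound.

For the lower bound, put $m=r+2$. By Lemma B.1, $T\overset d=\lambda_{2r+2}\chi_m^2+Y$ with $Y$ independent. Removing $Y$ can only improve the best test.

The density of $\chi_m^2$ is log-concave, so its shift family has monotone likelihood ratio, and threshold tests are optimal. Power at least $1/2$ therefore requires $\sigma^2/\lambda_{2r+2}$ to be at least the gap between the upper $\delta$-quantile and the median.

The median is at most $m$. For absolute constants $c,C>0$ and every $x\ge0$,
$$
\mathbb P(\chi_m^2\ge m+x)\ge c\,e^{-C\min\{x,\,x^2/m\}}
$$
(Zhang and Zhou, 2020). For small $\delta$, the gap is thus at least $c'(\sqrt{mL}+L)$. This proves the lower bound. ∎
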